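\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\done}{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nt}{\widetilde{\mathcal{N}}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Subsidization Competition:\\ An Elementary Proof of the Local Equilibrium Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Ma's model of subsidization competition, Content Providers (CPs) pay part of the access price $p$ for their users, up to a regulatory cap $q>0$. The central theorem of that work gives the derivatives of an equilibrium in $(p,q)$ under strict complementarity and a local $P$-function condition. Its proof rests on the sensitivity theory of variational inequalities. We give a self-contained proof from the intermediate value theorem, compactness and one first-order expansion. If the marginal utilities are continuous and the $P$-function condition holds at nearby prices, we obtain a unique continuous branch of local equilibria. It obeys Ma's formulas wherever the marginal utilities are differentiable and the inverse Jacobian in those formulas exists, and it consists of Nash equilibria if the initial best responses are unique. For continuously differentiable marginal utilities, we also treat the case where the $P$-function condition holds at one price only. Two examples show that the printed statement is false without the provisos on the Jacobian and on the best responses.
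\end{abstract}

\section{Introduction}
Ma \cite{Ma} proposed that CPs be allowed to subsidize the usage charges of an access Internet Service Provider (ISP), and modeled their choice of subsidies as a game. The policy analysis of that game turns on one result, the Equilibrium Dynamics theorem \cite[Theorem~6]{Ma}, which describes how the subsidies respond to the price and to the cap. The conclusion that deregulation raises utilization and revenue is its corollary, and the later formulas for marginal revenue, policy effect and welfare are chain-rule computations built on it.

We prove this theorem directly. The idea is that its $P$-function hypothesis survives when some subsidies are held fixed. We can therefore solve for the CPs one at a time. At each stage the solution is unique, hence continuous, and continuity lets the intermediate value theorem place the next CP. Nothing is differentiated until the solution has been found. The argument needs no multipliers, projection matrices, fixed-point theorem or implicit function theorem, and it uses no result of \cite{Ma}.

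We recall the model in Section~\ref{sec:model}, state the results in Section~\ref{sec:dynamics} and discuss their hypotheses in Section~\ref{sec:issues}. The proofs are in the appendix. Our results are as follows.
\begin{itemize}
\item Under strict complementarity, continuous marginal utilities and the $P$-function condition at nearby prices, an equilibrium with $q>0$ continues uniquely as a local equilibrium. Ma's formulas hold wherever the marginal utilities are differentiable with an invertible Jacobian, and unique initial best responses make the continuation a Nash equilibrium (Lemma~\ref{lem:box} and Theorem~\ref{thm:main}).
\item If the $P$-function condition holds at the initial price only, the same proof continues the solution of the first-order conditions, given continuous derivatives and an invertible Jacobian. With continuous second derivatives, we determine exactly when this solution remains a local equilibrium (Theorem~\ref{thm:one}).
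\item Under the $P$-function condition and off-diagonal monotonicity, raising the cap at a fixed price lowers neither subsidies, utilization nor revenue (Theorem~\ref{thm:dereg}).
\end{itemize}

The statement in \cite{Ma} uses the inverse Jacobian without assuming that it exists, and does not separate local from global optimality. Read literally, it is false on both counts (Section~\ref{sec:issues}), which is why these provisos appear above. The proofs of Lemma~\ref{lem:box} and Theorem~\ref{thm:main} form the whole of the main argument.

\section{Related Work}
\subsection{Sensitivity of Variational Inequalities}
The proof in \cite{Ma} rewrites the game as a variational inequality \cite{FP}. It takes differentiability from Tobin \cite{Tobin} and the derivatives from the projection formulas of Dafermos \cite{Dafermos}. It also invokes a separate existence and uniqueness theorem and the theory of $P$-matrices \cite{MR}. Parise and Ozdaglar \cite{PO1} obtained a sensitivity formula without multipliers for strongly monotone games. Their proof imports differentiability and the persistence of the active constraints from a theorem on Karush--Kuhn--Tucker systems. For scalar strategies, they also describe the reduction to the players whose constraints are slack \cite{PO2}.

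The shortest route we know is folklore: make that reduction and quote the implicit function theorem. We keep the reduction, and replace the quoted theorem by a lemma with a three-paragraph proof and one expansion. In total there is less to prove, and Theorem~\ref{thm:main} needs no continuous derivatives.

\subsection{Elementary Implicit Functions}
Solving for one variable at a time is Dini's method for the implicit function theorem; see de Oliveira \cite{Ol1,Ol2}. That induction carries a Jacobian hypothesis, so the partial solutions must be differentiated at each stage. In \cite{Ol2}, which dispenses with continuous derivatives, their principal minors must be computed as well. Hurwicz and Richter \cite{HR} dispense with continuous derivatives by using Brouwer's theorem. Our induction carries only an inequality that the game already supplies. The final expansion, and the normalization of the Jacobian used for Theorem~\ref{thm:one}, are classical devices that also appear in \cite{Ol2}.

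\subsection{$P$-Functions and Monotone Solutions}
$P$-functions are due to Mor\'e and Rheinboldt \cite{MR}. The conclusion of Lemma~\ref{lem:box} is known, with existence usually derived from Brouwer's theorem or degree theory \cite{FP}. Its uniqueness argument is the standard one, also used in \cite{Ma}. For Theorem~\ref{thm:dereg} we adapt the comparison argument for $M$-functions \cite{MR,Tamir}, in place of the $M$-matrix theory used in \cite{Ma}.

\section{Subsidization Competition Model}\label{sec:model}
\subsection{The Physical System}
An ISP with fixed capacity $\mu$ charges a price $p$ per unit of traffic. Each CP $i$ in a set $\N$ of $n$ CPs offers a subsidy $s_i$, so that its users pay $t_i\triangleq p-s_i$. It has $m_i(t_i)$ users, each of whom obtains throughput $\lambda_i(\phi)$ at utilization $\phi\geq0$.

\begin{assumption}\label{as:model}
Each $m_i$ is continuously differentiable and nonincreasing, each $\lambda_i$ is differentiable and strictly decreasing, and both tend to $0$ at $+\infty$. The utilization function $\Phi(\cdot,\mu)$ is differentiable and strictly increasing, with $\Phi(0,\mu)=0$.
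\end{assumption}

The utilization $\phi(\bfm)$ is the zero of
\[
H(\phi,\bfm)\triangleq\phi-\Phi\Big(\sum_{k\in\N}m_k\lambda_k(\phi),\mu\Big).
\]
This zero exists and is unique, because $H(0,\bfm)\leq0$ and $\partial H/\partial\phi\geq1$. It is nondecreasing in $\bfm$, because $H$ is nonincreasing in $\bfm$. The slope bound also gives $|\phi(\bfm')-\phi(\bfm)|\leq|H(\phi(\bfm),\bfm')|=O(|\bfm'-\bfm|)$, so expanding $H=0$ to first order shows that $\phi(\bfm)$ is differentiable.

CP $i$'s throughput is $\theta_i\triangleq m_i\lambda_i(\phi)$, the total is $\theta\triangleq\sum_i\theta_i$, and the ISP's revenue is $R\triangleq p\theta$. Since $\phi=\Phi(\theta,\mu)$, the total $\theta$ rises with $\phi$. For $p\geq0$, both $\phi$ and $R$ are therefore differentiable and nondecreasing in the subsidies.

\subsection{The Game}
CP $i$ earns $v_i$ per unit of traffic and chooses $s_i\in[0,q]$. Its utility and marginal utility are
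\[
U_i(\bs,p)\triangleq(v_i-s_i)\theta_i,\qquad u_i(\bs,p)\triangleq\partial U_i/\partial s_i ,
\]
and we write $\bu=(u_i)_{i\in\N}$. A \emph{box} is a product of compact intervals.

\begin{definition}[Stationarity]
A point $x$ of a box $B\subset\RR^d$ is \emph{stationary} for $f:B\to\RR^d$ if
\begin{equation}\label{eq:stat}
(y_i-x_i)f_i(x)\leq0\quad\text{for all }y\in B\text{ and all }i.
\end{equation}
\end{definition}

In other words, $f_i(x)>0$ only if $x_i$ is at its upper endpoint, and $f_i(x)<0$ only if $x_i$ is at its lower endpoint. Every zero of $f$ is stationary, and every interior stationary point is a zero.

\begin{definition}[Equilibrium]
Under $(p,q)$, a profile $\bs\in[0,q]^n$ is a \emph{Nash equilibrium} if each $s_i$ maximizes $U_i$ over $[0,q]$, given the other subsidies. It is a \emph{local equilibrium} if each $s_i$ is a local maximizer, and a \emph{stationary profile} if it is stationary for $\bu(\cdot,p)$ on $[0,q]^n$.
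\end{definition}

Each of these three properties implies the next.

\begin{definition}[Condition (P)]
A map $f$ satisfies \emph{(P)} on a set if, for any distinct $x$ and $y$ in that set,
\begin{equation}\tag{P}
(y_i-x_i)\big(f_i(y)-f_i(x)\big)<0\quad\text{for some }i.
\end{equation}
\end{definition}

For $f=\bu(\cdot,p)$ this is condition (10) of \cite{Ma}, which says that $-\bu$ is a $P$-function. The index $i$ must be a coordinate in which $x$ and $y$ differ. Hence (P) is \emph{inherited} when we fix some coordinates and discard the corresponding components of $f$. In particular, if $\bu$ satisfies (P) on a box, then $u_i$ strictly decreases in $s_i$ there, so $U_i$ is strictly concave in $s_i$.

\section{Dynamics of the Subsidies}\label{sec:dynamics}
\subsection{Response to Price and Policy}
\begin{lemma}[Stationary Points]\label{lem:box}
Let $B\subset\RR^d$ be a box and $Z\subset\RR^\ell$. Let $f:B\times Z\to\RR^d$ be continuous, with each $f(\cdot,z)$ satisfying (P) on $B$. Then $f(\cdot,z)$ has exactly one stationary point $x(z)$, and $x(z)$ is continuous in $z$.
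\end{lemma}

With $B=[0,q]^n$ and continuous $\bu$, Lemma~\ref{lem:box} and concavity already give the existence and uniqueness of the Nash equilibrium when (P) holds globally \cite[Theorem~4]{Ma}.

We now fix a Nash equilibrium $\bs^*$ under $(p^*,q^*)$, where $q^*>0$. Let $\N_-$, $\N_+$ and $\Nt$ consist of the CPs with $s_i^*=0$, $s_i^*=q^*$ and $0<s_i^*<q^*$, respectively. A tilde on a vector denotes its restriction to $\Nt$.

\begin{theorem}[Equilibrium Dynamics]\label{thm:main}
Suppose that $\bu$ is continuous near $(\bs^*,p^*)$ and that
\begin{enumerate}
\item[1)] $u_i(\bs^*,p^*)=0$ only if $i\in\Nt$;
\item[2)] on some neighborhood of $\bs^*$ in $\RR^n$, $\bu(\cdot,p)$ satisfies (P) for all $p$ near $p^*$.
\end{enumerate}
Then there are an arbitrarily small cube $V$ centered at $\bs^*$ and an open neighborhood $W$ of $(p^*,q^*)$ with the following properties.

(a) For each $(p,q)\in W$, the cube $V$ contains exactly one local equilibrium $\bs(p,q)$, and it is continuous in $(p,q)$.

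(b) Let $(p,q)\in W$. If $\bu$ is differentiable at $(\bs(p,q),p)$ and $\Psi=\{\psi_{ik}\}\triangleq(\nabla_{\tilde\bs}\tilde\bu)^{-1}$ exists there, then $\bs$ is differentiable at $(p,q)$, with
\begin{equation}\label{eq:dq}
\frac{\partial s_i}{\partial q}=
\begin{cases}
0&\text{if }i\in\N_-,\\
1&\text{if }i\in\N_+,\\
\displaystyle-\sum_{k\in\Nt}\psi_{ik}\sum_{j\in\N_+}\frac{\partial u_k}{\partial s_j}&\text{if }i\in\Nt,
\end{cases}
\end{equation}
\begin{equation}\label{eq:dp}
\frac{\partial s_i}{\partial p}=
\begin{cases}
0&\text{if }i\notin\Nt,\\
\displaystyle-\sum_{k\in\Nt}\psi_{ik}\frac{\partial u_k}{\partial p}&\text{if }i\in\Nt.
\end{cases}
\end{equation}

(c) If each $s_i^*$ is CP $i$'s only best response to $\bs^*_{-i}$ under $(p^*,q^*)$, then $\bs(p,q)$ is a Nash equilibrium, the only one in $V$, for all $(p,q)\in W$.
\end{theorem}

If $\bu$ is continuously differentiable and $\Psi$ exists at $(\bs^*,p^*)$, part (b) applies on a whole neighborhood of $(p^*,q^*)$. The hypothesis of (c) holds whenever each $U_i$ is concave in $s_i$ on $[0,q^*]$, because $U_i$ is strictly concave near $s_i^*$. Such concavity is the usual ground for identifying Nash equilibria with solutions of a variational inequality, as \cite{Ma} does.

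Condition 2) is stated in \cite{Ma} without naming a price. We have read it at nearby prices, since concavity is needed there to turn first-order conditions into equilibria. The same argument handles the weaker reading.

\begin{theorem}[A Single Price]\label{thm:one}
Suppose that 1) holds and that $\bu(\cdot,p^*)$ satisfies (P) near $\bs^*$. Suppose also that $\bu$ is continuously differentiable near $(\bs^*,p^*)$ and that $\Psi$ exists at that point. Then, for suitable $V$ and $W$ as above, $V$ contains exactly one stationary profile $\bs(p,q)$ for each $(p,q)\in W$. It is differentiable and satisfies (\ref{eq:dq}) and (\ref{eq:dp}). Moreover:

(i) If $\partial u_i/\partial s_i\neq0$ at $(\bs^*,p^*)$ for all $i\in\Nt$, then all conclusions of Theorem~\ref{thm:main} hold.

(ii) Otherwise, if $\bu$ is twice continuously differentiable near $(\bs^*,p^*)$, then $V$ contains no local equilibrium under $(p,q^*)$ for any $p<p^*$ close enough to $p^*$.
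\end{theorem}

Thus, for smooth utilities for which $\Psi$ exists, the only case of the weaker reading that part (i) leaves out is one in which the conclusion fails.

\subsection{Response to Deregulation}
\begin{theorem}[Deregulation]\label{thm:dereg}
Fix $p\geq0$. Let $V$ be a box on which $\bu(\cdot,p)$ satisfies (P) and each $u_i$ is nondecreasing in $s_j$ for all $j\neq i$. If $\bs,\bs'\in V$ are stationary profiles under caps $q\leq q'$, respectively, then
\[
\bs\leq\bs',\qquad\phi(\bs)\leq\phi(\bs'),\qquad R(\bs)\leq R(\bs').
\]
\end{theorem}

Along a differentiable branch from Theorem~\ref{thm:main} or~\ref{thm:one}, this gives $\partial s_i/\partial q\geq0$, $\partial\phi/\partial q\geq0$ and $\partial R/\partial q\geq0$, which is \cite[Corollary~1]{Ma}. A remark after the proof obtains these signs at $(p^*,q^*)$ when $\partial u_i/\partial s_j\geq0$ is known only at $(\bs^*,p^*)$.

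\medskip\noindent\textbf{Regulatory Implications:} Theorem~\ref{thm:dereg} needs neither strict complementarity nor $\Psi$. If its hypotheses hold on $[0,q']^n$, it covers a relaxation of any size, including one that moves CPs onto or off their bounds.

\section{Issues and Limitations}\label{sec:issues}
We give two smooth markets that meet the printed hypotheses of \cite[Theorem~6]{Ma} at $(p^*,q^*)$ and violate its conclusion. Both have one CP, with $\Phi(\theta,\mu)=\theta/\mu$, $\mu=1$, $\lambda(\phi)=e^{-\phi}$, $v=p^*=3$ and $q^*=2$.

Given a polynomial $\kappa\geq0$, let $h=1-\varepsilon\kappa$, with $\varepsilon>0$ so small that $h(t)/t$ is positive and has negative derivative on $[1/2,4]$. Extend $h(t)/t$ to a smooth, positive, decreasing function $T$ on $\RR$ that tends to $0$ at $+\infty$, and let $m=Te^T$. Then Assumption~\ref{as:model} holds and $\phi=\theta=T(t)$. At the price $3+\delta$ with $|\delta|<1/2$, the CP chooses $t\in[1+\delta,3+\delta]$ and receives
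\[
U=(1-\delta/t)\,h(t).
\]
In both examples $\kappa(2)=0$, so $s^*=1$, that is $t=2$, is an interior Nash equilibrium at $\delta=0$.

\medskip\noindent\textbf{A singular Jacobian.} Let $\kappa=(t-2)^4$. Then $u(s,p^*)=-4\varepsilon(s-1)^3$ satisfies (P) on $[0,2]$, but its derivative vanishes at $s^*$. The interior first-order condition is
\[
\delta\,h(t)=4\varepsilon\,t(t-\delta)(t-2)^3 .
\]
A differentiable branch through $s^*$ would have $t-2=O(\delta)$, and hence $\delta=O(\delta^3)$, which is impossible. The step of \cite{Ma} that fails here is the assertion that the Jacobian of a $P$-function is a $P$-matrix.

\medskip\noindent\textbf{A tied best response.} Let $\kappa=(t-2)^2(t-5/2)^2$. Then $\partial u/\partial s=-\varepsilon/2$ at $(s^*,p^*)$, so 1) and 2) hold and $\Psi$ exists. For $\delta>0$, every feasible $t<5/2$ yields $U\leq1-\delta/t<1-2\delta/5$, whereas $t=5/2$ yields $1-2\delta/5$. An arbitrarily small price increase therefore leaves no Nash equilibrium near $s^*$. The hypothesis of Theorem~\ref{thm:main}(c) cannot be dropped.

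\medskip
Two limitations remain. Like the proof in \cite{Ma}, ours needs $\N_-$ and $\N_+$ to be disjoint, which excludes $q^*=0$. In Theorem~\ref{thm:one}, if a diagonal derivative vanishes and $\bu$ is not twice continuously differentiable, we obtain the stationary branch and its derivatives but do not decide whether it consists of local equilibria.

\section{Conclusions}
Condition (P) serves in \cite{Ma} as a criterion for uniqueness, but it also constructs the equilibrium, one CP at a time. When it holds at nearby prices, strict complementarity reduces the dynamics of a local equilibrium to one system of equations with a continuous solution. Where that system is differentiable with an invertible Jacobian, a single expansion gives both sensitivity formulas.

\appendix
\section{Proofs}
\noindent\textbf{Proof of Lemma~\ref{lem:box}:}
We use induction on $d$, the case $d=0$ being trivial. If $x$ and $y$ are both stationary, then (\ref{eq:stat}) gives $(y_i-x_i)f_i(x,z)\leq0\leq(y_i-x_i)f_i(y,z)$ for all $i$, so $x=y$ by (P).

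For existence, write $B=B'\times[a,b]$ and regard the last coordinate $\tau$ as one more parameter. The first $d-1$ components of $f$ inherit (P) on $B'$, so they have a stationary point $x'(\tau,z)$ that is continuous. Hence $h(\tau)\triangleq f_d(x'(\tau,z),\tau,z)$ is continuous. Take $\tau=a$ if $h(a)\leq0$, or else $\tau=b$ if $h(b)\geq0$, or else a zero of $h$, which exists by the intermediate value theorem. Then $(x'(\tau,z),\tau)$ is stationary.

Finally, if $z_k\to z$, every limit point of $x(z_k)$ satisfies (\ref{eq:stat}) for $f(\cdot,z)$ and so equals $x(z)$. Since $B$ is compact, $x(z_k)\to x(z)$.
\done

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\emph{Step 1: fix the CPs at their bounds.} Since $\bs^*$ is stationary, 1) shows that
\begin{equation}\label{eq:signs}
\begin{gathered}
u_i(\bs,p)<0\ \ (i\in\N_-),\qquad u_i(\bs,p)>0\ \ (i\in\N_+),\\
0<s_i<q\ \ (i\in\Nt)
\end{gathered}
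\end{equation}
at $(\bs^*,p^*,q^*)$. By continuity, (\ref{eq:signs}) holds on $V\times W$ for a small closed cube $V$ and a small $W$. Let $B$ be the projection of $V$ onto the coordinates in $\Nt$. For $x\in B$, let $\sigma(x,q)$ be the profile equal to $x$ on $\Nt$, to $0$ on $\N_-$ and to $q$ on $\N_+$. Shrink $W$ so that $q>0$ and $\sigma(x,q)\in V$, and define
\[
f(x,p,q)\triangleq\tilde\bu(\sigma(x,q),p).
\]
By (\ref{eq:signs}), the stationary profiles in $V$ are exactly the profiles $\sigma(x,q)$ with $f(x,p,q)=0$.

\emph{Step 2: solve for the others.} We may assume that 2) holds on $V$ for all prices in $W$. Then $f$ inherits (P), and Lemma~\ref{lem:box} gives a continuous stationary point $x(p,q)$. At $(p^*,q^*)$ it is the center $\tilde\bs^*$ of $B$, because $f$ vanishes there. Shrink $W$ so that $\bs(p,q)\triangleq\sigma(x(p,q),q)$ stays in the interior of $V$. Then $x(p,q)$ is a zero of $f$, and it is the only one because zeros are stationary. So $\bs(p,q)$ is the only stationary profile in $V$. By concavity, no CP gains from a feasible deviation within $V$. This proves (a).

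\emph{Step 3: expand.} Let $z=(p,q)$ be as in (b), and let $\Delta x=x(z+\Delta z)-x(z)$, which tends to $0$ with $\Delta z$. Since $f$ vanishes at both points,
\[
0=\nabla_{\tilde\bs}\tilde\bu\,\Delta x+\nabla_zf\,\Delta z+o(|\Delta x|+|\Delta z|).
\]
Multiplying by $\Psi$ gives $|\Delta x|\leq C|\Delta z|+|\Delta x|/2$ for a constant $C$ and small $\Delta z$. The remainder is therefore $o(|\Delta z|)$, and $\nabla_zx=-\Psi\,\nabla_zf$. Because $\partial f/\partial q=\sum_{j\in\N_+}\partial\tilde\bu/\partial s_j$ and $\partial f/\partial p=\partial\tilde\bu/\partial p$, this is (\ref{eq:dq}) and (\ref{eq:dp}) on $\Nt$. The other subsidies equal $0$ or $q$, which proves (b).

\emph{Step 4: exclude distant deviations.} Suppose that (c) fails for every choice of $W$. Then, along some sequence $(p_k,q_k)\to(p^*,q^*)$, one CP $i$ has a profitable deviation $y_k\in[0,q_k]$ from $\bs(p_k,q_k)$. These deviations leave $V$, so the $y_k$ have a limit point $y\in[0,q^*]$ with $y\neq s_i^*$. By continuity of $U_i$, the subsidy $y$ is a second best response to $\bs^*_{-i}$, a contradiction.
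\done

\noindent\textbf{Proof of Theorem~\ref{thm:one}:}
Step 1 did not use (P). Let $\Psi^*$ be the value of $\Psi$ at $(\bs^*,p^*)$. The map $\hat f\triangleq-\Psi^*f$ has the same zeros as $f$, and $\|\nabla_x\hat f+I\|\leq1/2$ on $B\times W$ when $V$ and $W$ are small. Hence $\nabla_xf$ is invertible there, and integration along a segment gives, for fixed $(p,q)$,
\[
(y-x)\cdot\big(\hat f(y)-\hat f(x)\big)\leq-|y-x|^2/2 .
\]
So $\hat f$ satisfies (P). Applying Lemma~\ref{lem:box} to $\hat f$ in Step 2 gives the unique stationary profile in $V$, and Step 3 gives its derivatives.

(i) For $i\in\Nt$, the derivative $\partial u_i/\partial s_i$ is negative at $(\bs^*,p^*)$ by (P), and thus on small $V\times W$. For $i\notin\Nt$, (\ref{eq:signs}) shows that $U_i$ decreases as CP $i$ leaves its bound within $V$. So no feasible deviation within $V$ is profitable, which gives (a), and Step 4 gives (c).

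(ii) Let $D\triangleq\partial u_i/\partial s_i$ vanish at $(\bs^*,p^*)$ for some $i\in\Nt$. Let $\theta_i$, $\theta_i'$ and $\theta_i''$ denote the throughput and its derivatives in $s_i$ at that point. We have $\theta_i>0$, since otherwise $m_i$ and $U_i$ would vanish at all smaller subsidies, contrary to strict concavity. The equation $u_i=0$ reads $(v_i-s_i^*)\theta_i'=\theta_i$. So $v_i\neq s_i^*$, and the throughput $U_i/(v_i-s_i)$ is indeed twice differentiable in $s_i$. The equation $D=0$ now gives
\[
\theta_i''=\frac{2\theta_i'}{v_i-s_i^*}=\frac{2\theta_i}{(v_i-s_i^*)^2}>0 .
\]
Adding $\delta$ to the price and to every subsidy changes no throughput and lowers the margin $v_i-s_i$ by $\delta$. Hence $D(\bs^*+\delta\one,p^*+\delta)=-\delta\theta_i''$. By (P), $D(\cdot,p^*)\leq0$ near $\bs^*$ with equality at $\bs^*$, so $\nabla_{\bs}D=0$ there. It follows that $\partial D/\partial p=-\theta_i''$, and that
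\[
D(\bs(p,q^*),p)=-(p-p^*)\,\theta_i''+o(|p-p^*|).
\]
This is positive for $p$ slightly below $p^*$. At the only stationary profile in $V$, CP $i$ is then at an interior strict local minimum of its utility.
\done

\noindent\textbf{Proof of Theorem~\ref{thm:dereg}:}
Let $\mathbf{w}\in V$ be the coordinatewise minimum of $\bs$ and $\bs'$. If $\mathbf{w}\neq\bs$, then (P) gives an $i$ with $s_i>w_i=s_i'$ and $u_i(\bs)<u_i(\mathbf{w})$. Then
\[
0\leq u_i(\bs)<u_i(\mathbf{w})\leq u_i(\bs')\leq0 .
\]
The outer inequalities follow from stationarity, since $s_i>0$ and $s_i'<q'$. The third holds because $\mathbf{w}\leq\bs'$ and $w_i=s_i'$. This contradiction shows that $\bs\leq\bs'$. By Section~\ref{sec:model}, $\phi$ and $R$ are nondecreasing in the subsidies.
\done

\noindent\textbf{Remark:} Suppose that (\ref{eq:dq}) holds at $(p^*,q^*)$ and (P) holds near $\bs^*$ at $p^*$, but that $\partial u_i/\partial s_j\geq0$ for $i\neq j$ is known only at $(\bs^*,p^*)$. The same comparison applies to the linearization. Let $J=\nabla_{\tilde\bs}\tilde\bu$ and $b=\partial f/\partial q\geq0$. For small $\varepsilon>0$, solve $(J-\varepsilon I)y=-b$, and let $w=\min(y,0)$. If $w\neq0$, apply (P) to $\tilde\bs^*$ and $\tilde\bs^*+\tau w$, and let $\tau\downarrow0$ along a sequence with a common index $i$. This gives $y_i=w_i<0$ and
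\[
0\leq(Jw)_i\leq(Jy)_i=\varepsilon y_i-b_i<0,
\]
a contradiction. So $y\geq0$, and letting $\varepsilon\to0$ gives $\partial\tilde\bs/\partial q=-\Psi b\geq0$. For $p^*\geq0$, the signs of $\partial\phi/\partial q$ and $\partial R/\partial q$ follow by the chain rule.

\begin{thebibliography}{99}\small
\bibitem{Dafermos} S.~Dafermos. Sensitivity analysis in variational inequalities. \emph{Math. Oper. Res.}, 13:421--434, 1988.
\bibitem{Ol1} O.~R.~B. de Oliveira. The implicit and the inverse function theorems: easy proofs. \emph{Real Anal. Exchange}, 39(1):207--218, 2013/14.
\bibitem{Ol2} O.~R.~B. de Oliveira. The implicit function theorem for maps that are only differentiable: an elementary proof. arXiv:1708.02065, 2017.
\bibitem{FP} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{HR} L.~Hurwicz and M.~K. Richter. Implicit functions and diffeomorphisms without $C^1$. \emph{Adv. Math. Econ.}, 5:65--96, 2003.
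\bibitem{Ma} R.~T.~B. Ma. Subsidization competition: vitalizing the neutral Internet. arXiv:1406.2516, 2014. Statement numbers refer to this version.
\bibitem{MR} J.~J. Mor\'e and W.~C. Rheinboldt. On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings. \emph{Linear Algebra Appl.}, 6:45--68, 1973.
\bibitem{PO1} F.~Parise and A.~Ozdaglar. Sensitivity analysis for network aggregative games. arXiv:1706.08693, 2017.
\bibitem{PO2} F.~Parise and A.~Ozdaglar. A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis. arXiv:1712.08277, 2017.
\bibitem{Tamir} A.~Tamir. Minimality and complementarity properties associated with $Z$-functions and $M$-functions. \emph{Math. Programming}, 7:17--31, 1974.
\bibitem{Tobin} R.~L. Tobin. Sensitivity analysis for variational inequalities. \emph{J. Optim. Theory Appl.}, 48:191--204, 1986.
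\end{thebibliography}

\end{document}
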